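\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand\R{\mathbb{R}}
\newcommand\cC{\mathcal{C}}
\newcommand\cB{\mathcal{B}}
\newcommand\cN{\mathcal{N}}
\newcommand\cE{\mathcal{E}}
\newcommand\uR{\overline{R}}
\newcommand\one{\mathbf{1}}
\newcommand\ang[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Stein's phenomenon under model uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
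We study Stein's phenomenon in the regression model of Yang and Yao, in which
the response contains (i) an unexplained mean, known only to lie in an interval,
and (ii) a G-normal error, whose variance is known only to lie in an interval.
Estimators are compared through the sublinear expectation of their loss. Under
a mild condition on the design, we characterize when least squares is minimax,
and when it is admissible, among all estimators and in finite samples. Variance
uncertainty leaves the classical threshold of three parameters unchanged, but
any positive amount of mean uncertainty changes which parameters count. For a
model with an intercept and the prediction loss, least squares is inadmissible
exactly when the 0--1 vectors in the column space of the design span a subspace
of codimension at least three. In every analysis of variance model, of any size,
it is the unique minimax estimator and is Bayes for a proper prior. We extend
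this property to convex losses, and determine the order of the cost of shrinkage
as the mean uncertainty vanishes.
\end{abstract}

\section{Introduction}\label{sec:intro}

Since the work of Stein \cite{Stein56} and James and Stein \cite{JS61}, it has
been known that least squares can be uniformly improved in a normal linear model
as soon as three coefficients are estimated together. The phenomenon depends very
little on normality or on the square loss. Brown \cite{Brown66} established it
for broad classes of location families and losses, and later explained the number
three by the transience of Brownian motion \cite{Brown71}. Shrinkage remains
effective for many non-normal and dependent errors \cite{ES96,FGRS22}.

In these results the mean of the response is correctly specified. Regression
models seldom have this property, since relevant covariates are usually missing.
The theory of \emph{sublinear expectation} \cite{Peng19} offers a way to allow
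for such defects: a single law is replaced by a family of laws, and an
expectation by its supremum over the family. Within this theory, Yang and Yao
\cite{YY} proposed the \emph{distribution-uncertain regression model}
\begin{equation}\label{eq:line}
  y_i=\beta^\top x_i+\eta_i+\varepsilon_i,\qquad 1\le i\le T .
\end{equation}
The covariates $x_i\in\R^q$ are deterministic, the term
$\eta_i\in[\underline\mu,\overline\mu]$ represents mean uncertainty, and
$\varepsilon_i$ is G-normal with variance interval
$[\underline\sigma^2,\overline\sigma^2]$. They showed that for a convex loss of
the residual, the min-max problem reduces to a classical regression with
$\cN(0,\overline\sigma^2)$ errors.

This reduction suggests that classical improvements of least squares should carry
over to model \eqref{eq:line}. Do they? To make the question precise, consider
the \emph{upper risk} of an estimator $\hat\beta$,
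\begin{equation}\label{eq:pred}
  \beta\longmapsto \mathbb{E}\Big[\sum_{i=1}^T
  \big(x_i^\top\hat\beta-x_i^\top\beta\big)^2\Big],
\end{equation}
where $\mathbb{E}$ is the sublinear expectation. For least squares this function
is constant. We ask when another estimator has an upper risk that is nowhere
larger and somewhere smaller.

A simple case shows that the classical answer fails. Let $Y=\beta+\eta+\varepsilon$
in $\R^q$, with $\eta\in[-m,m]^q$, $m>0$, and $\varepsilon\sim\cN(0,I)$. Draw
$\xi_1,\dots,\xi_q$ independently from the density $(m/2)e^{-m|\xi|}$, and put
$\eta_j=-m\sign\xi_j$ and $\beta=\xi-\eta$. Integration by parts gives
$E[\xi-Y\mid Y]=E[\eta\mid Y]$, that is,
\[
  E[\beta\mid Y]=Y .
\]
Thus $Y$ is the unique Bayes estimator for a proper prior, and its Bayes risk
$q(1+m^2)$ equals its upper risk. It is therefore admissible for every $q$,
however small $m$ is. No such prior exists when $m=0$, because an unbiased
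estimator with positive risk cannot be a posterior mean \cite{BG54}.

Our main result, Theorem~\ref{the:main}, answers the question for general designs
and any vector of linear functions of $\beta$. It gives a geometric condition
that is necessary and sufficient for least squares to be minimax. When the
condition holds, least squares is admissible if and only if $d\le2$, where $d$ is
an integer determined by the design and the set of uncertain means. For the risk
\eqref{eq:pred} and a model with an intercept, $d$ is the number of covariates
that remain after all indicator variables are discounted
(Corollary~\ref{cor:pred}). Theorem~\ref{the:convex} constructs proper least
favourable priors for convex losses. Theorem~\ref{the:cost} describes how the
classical picture returns as $m\to0$: for $d=0,1,2$, a fixed gain at one point
raises the maximal risk by $m^q$, $m^{2q-2}$ and $\exp(-m^{2-q})$ respectively,
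up to constants (in the exponent, in the last case).

Earlier work on regression under sublinear expectation \cite{LSWY,YY,LY26} deals
mainly with identification, consistency and asymptotic normality. The closest
decision-theoretic results are older. Radner \cite{Radner58} proved minimaxity of
least squares under a bound on the variance, without mean uncertainty. With a
fixed variance, \eqref{eq:line} is the approximately linear model of Sacks and
Ylvisaker \cite{SY78}, who found the minimax \emph{linear} estimator of a
\emph{single} linear function of $\beta$. For a single function, minimax linear
estimators can often be improved by nonlinear ones \cite{SS82}, although under
Gaussian errors by a factor of at most $1.25$ \cite{Donoho94}. Montiel Olea, Qiu
and Stoye \cite{MQS} showed that partial identification makes every rule
admissible in a class of treatment choice problems. They also compare rules after
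maximizing the risk over nuisance parameters, as we do. To our knowledge, neither
the admissibility criterion below nor the removal of Stein's phenomenon by a
bounded bias has been obtained before.

Section~\ref{sec:adm} states the general results, and Section~\ref{sec:pred}
specializes them to the risk \eqref{eq:pred}. Section~\ref{sec:app} treats three
applications, and Section~\ref{sec:con} concludes. The facts we need about
G-normal errors are in Appendix~\ref{sec:prelim}, and the proofs are in
Appendix~\ref{sec:proofs}.

\section{Admissibility under distribution uncertainty}\label{sec:adm}

We subtract the midpoint of $[\underline\mu,\overline\mu]$ from the responses, or
absorb it in the intercept when there is one, and we choose units so that
$\overline\sigma=1$. The model becomes
\[
  Y=X\beta+\eta+\varepsilon,\qquad \beta\in\R^q,\quad \eta\in\cC,
\]
where $X$ is a $T\times q$ matrix of rank $q$. The set $\cC\subset\R^T$ is any
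nonempty finite union of compact convex polytopes. The main example is the cube
$[-m,m]^T$, with $m=(\overline\mu-\underline\mu)/2$. In the data generation
process of \cite{YY} the mean is constant on groups of observations. Then $\cC$
is a section of the cube, or a union of sections if the grouping is unknown.

Let $B$ be a Brownian motion on a filtered probability space, and let $\Theta$ be
a set of progressively measurable processes with values in
$[\underline\sigma,1]$ that contains the constant process $1$. The errors are
\[
  \varepsilon_i=\int_{i-1}^i\theta_s\,dB_s,\qquad \theta\in\Theta .
\]
The set of all such processes gives G-normal errors, and processes that are
deterministic and constant on groups give the errors in the data generation
process of \cite{YY}. We write $\varepsilon^*\sim\cN(0,I_T)$ for the errors under
$\theta\equiv1$.

The target is $L\beta$, where $L$ is a $p\times q$ matrix of rank $p$. An
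estimator is a Borel map $\delta:\R^T\to\R^p$, which may depend on $\cC$ and
$\Theta$. Its upper risk is
\[
  \uR(\beta,\delta)=\sup_{\eta\in\cC,\ \theta\in\Theta}
  E\big|\delta(X\beta+\eta+\varepsilon)-L\beta\big|^2 .
\]
The words \emph{minimax} and \emph{admissible} refer to this function of $\beta$,
and uniqueness of an estimator is meant up to Lebesgue null sets. Put
\[
  A=L(X^\top X)^{-1}X^\top,\qquad M=I-X(X^\top X)^{-1}X^\top,\qquad
  \Sigma=AA^\top .
\]
The least squares estimator (LSE) is $AY$, and $MY$ is the residual vector. By
\eqref{eq:mom}, the LSE has the constant upper risk
\[
  R_0=\max_{\eta\in\cC}|A\eta|^2+\tr\Sigma .
\]
Let $V$ be the set of $\eta\in\cC$ that attain this maximum.

\begin{assumption}\label{ass}
No column of $A$ is zero, and $V$ is finite.
\end{assumption}

The first condition says that the LSE uses every observation. For the cube it
implies the second, because $|A\eta|^2$ is then strictly convex in each
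coordinate of $\eta$.

Two means with the same residual $M\eta$ cannot be distinguished from the data.
We therefore sort the worst biases by their residuals. For $\rho\in MV$, let
\[
  \cB_\rho=\{A\eta:\ \eta\in V,\ M\eta=\rho\},\qquad
  \Gamma_\rho=\{v\in\R^p:\ b^\top v\le0\ \text{for all } b\in\cB_\rho\}.
\]
The cone $\Gamma_\rho$ consists of the directions in which an estimate can be
moved without increasing any of these biases to first order. We call the problem
\emph{balanced} if $0\in\conv\cB_\rho$ for some $\rho\in MV$, and define its
\emph{free dimension} by
\[
  d=\min_{\rho\in MV}\dim\Gamma_\rho .
\]

Two lemmas precede the main theorem. The loss of a nonlinear estimator need not
be convex in the errors, so its worst case need not occur at $\theta\equiv1$ or
in $V$. The first lemma shows that for a small perturbation of the LSE, the other
members of the family contribute only to second order.

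\begin{lemma}\label{lem:perturb}
Let Assumption~\ref{ass} hold. Let $g:\R^T\to\R^p$ be continuously
differentiable, and let $\omega:\R^p\to(0,\infty)$ be such that $\log\omega$ is
$C_0$-Lipschitz and $|g(y)|^2+\|Dg(y)\|^2\le C_0\,\omega(Ay)$ for all $y$. Put
\[
  J(\beta,\eta)=E\big[(A\eta+A\varepsilon^*)^\top g(X\beta+\eta+\varepsilon^*)\big].
\]
Then for all $\beta$ and all $t>0$, the estimator $\delta_t(y)=Ay+tg(y)$ satisfies
\[
  \uR(\beta,\delta_t)\le R_0+2t\max_{\eta\in V}J(\beta,\eta)+Ct^2\omega(L\beta).
\]
The constant $C$ depends only on $(C_0,A,\cC)$, and one constant serves for all
the sets $\lambda\cC$, $0<\lambda\le1$.
\end{lemma}

The second lemma limits how far a nearly minimax estimator can be from the LSE.
For fixed $\rho$ in the range of $M$ and for $\xi\in\R^p$, write
\begin{equation}\label{eq:Q}
  Q_\xi=\cN(\rho+A^\top\Sigma^{-1}\xi,\ I_T).
\end{equation}

\begin{lemma}\label{lem:rigid}
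Let $\rho\in MV$, let $W\subset\R^p$ be a subspace of codimension $k$, and suppose
that
\begin{equation}\label{eq:ball}
  \{b\in W:\ |b|\le\kappa\}\subset\conv\cB_\rho\qquad\text{for some }\kappa>0 .
\end{equation}
Decompose $\xi=\xi'+u$, with $\xi'\in\Sigma^{-1}W$ and $u$ in its orthogonal
complement, identified with $\R^k$. Let $\nu$ be the probability density on
$\Sigma^{-1}W$ proportional to $\exp(-\kappa|\xi'|/\|\Sigma\|)$. If
$\sup_\beta\uR(\beta,\delta)\le R_0+\Delta$ for some $\Delta\in\R$, then
$G(\xi)=\int|\delta(y)-Ay|^2\,Q_\xi(dy)$ satisfies
\begin{equation}\label{eq:rigid}
  \int_{\R^p}G(\xi)\nu(\xi')F(u)^2\,d\xi\le
  2\Delta\int_{\R^k}F^2+16\|\Sigma\|^2\int_{\R^k}|\nabla F|^2
\end{equation}
for every compactly supported Lipschitz function $F$ on $\R^k$. For $k=0$ this
reads $\int G\nu\le2\Delta$.
\end{lemma}

The integrals on the right of \eqref{eq:rigid} are over $\R^k$ and not over
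$\R^p$. This loss of dimensions is the effect of mean uncertainty.

\begin{theorem}\label{the:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] If the problem is not balanced, the LSE is neither minimax nor
  admissible.
\item[(ii)] If the problem is balanced and $d\le2$, the LSE is the unique minimax
  estimator and is admissible.
\item[(iii)] If the problem is balanced and $d\ge3$, the LSE is minimax but
  inadmissible. There are an estimator $\delta$ and a constant $c>0$ such that
  \[
    \uR(\beta,\delta)\le R_0-\frac{c}{1+|L\beta|^2},\qquad\beta\in\R^q .
  \]
\end{enumerate}
\end{theorem}

The two lemmas and the theorem are proved in
Appendices~\ref{proof-perturb}--\ref{proof-main}. The criterion does not involve
$\Theta$, and it is unchanged when $\cC$ is multiplied by a positive number. If
$\cC=\{0\}$, the problem is balanced and $d=p$. Hence variance uncertainty alone
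preserves Stein's threshold.

The min-min strategy of \cite{YY} corresponds to the \emph{lower risk}, in which
the supremum over $(\eta,\theta)$ is replaced by an infimum. There the answer is
simpler. Suppose that $\cC=[-m,m]^T$ with $m>0$, and that $\Theta$ contains the
constant $\underline\sigma>0$. Choose $t\in(0,1)$ so that $A\cC$ contains the
ball of radius $t$, and replace the first coordinate $Z_1$ of $Z=AY$ by
$Z_1-t\tanh Z_1$. Take $\theta\equiv\underline\sigma$. For each $\beta$, the
intermediate value theorem gives an $\eta$ with $A\eta=(b_1,0,\dots,0)^\top$ and
$|b_1|\le t$ for which the new estimator is unbiased. Its variance is smaller,
because $z\mapsto z-t\tanh z$ strictly decreases distances. Its lower risk is thus
below the lower risk $\underline\sigma^2\tr\Sigma$ of the LSE, which is therefore
inadmissible for the lower risk in every dimension.

\subsection{Least favourable priors for convex losses}

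Let $\phi:\R^p\to[0,\infty)$ be convex, of at most polynomial growth, and such
that $\phi(z)\to\infty$ as $|z|\to\infty$. Define the upper risk with the loss
$\phi(\delta-L\beta)$, and put $\Phi(b)=E\phi(b+A\varepsilon^*)$. By
\eqref{eq:cx}, the upper risk of the LSE is $\max_{\eta\in\cC}\Phi(A\eta)$. The
next theorem extends the example in the Introduction. It does not need
Assumption~\ref{ass}.

\begin{theorem}\label{the:convex}
Suppose that $\eta^1,\dots,\eta^N$ maximize $\Phi(A\eta)$ over $\cC$, that
$M\eta^1=\dots=M\eta^N$, and that $0$ is an interior point of the convex hull of
the vectors $\nabla\Phi(A\eta^k)$. Then, under $\theta\equiv1$, the LSE is the
unique Bayes estimator for a proper prior on
$\R^q\times\{\eta^1,\dots,\eta^N\}$. This prior is least favourable, and the LSE
is admissible and is the unique minimax estimator for the loss $\phi$.
\end{theorem}

For the square loss and finite $V$, the hypothesis is equivalent to $d=0$. The
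proof, in Appendix~\ref{proof-convex}, obtains the prior from Cramer's rule with
convolution as the product.

\section{Least squares prediction under distribution uncertainty}\label{sec:pred}

We return to the risk \eqref{eq:pred}, so that $p=q$, $L=(X^\top X)^{1/2}$ and
$\Sigma=I$. In this section $\cC=[-m,m]^T$ with $m>0$, and the column space
$\col X$ contains the constant vector $\one$. Define
\[
  r=\dim\operatorname{span}\big(\{0,1\}^T\cap\col X\big).
\]

The matrix $A^\top A$ is the orthogonal projection on $\col X$. Its diagonal
entries are at least $1/T$, so Assumption~\ref{ass} holds. We have
$|A\eta|\le|\eta|\le m\sqrt T$, with equality throughout for $\eta=m\one$. Hence
$V=\{-m,m\}^T\cap\col X$, and the span of $V$ has dimension $r$. All its elements
have residual $0$, and $\cB_0=AV$ is symmetric. The problem is therefore balanced,
with $\Gamma_0=(AV)^\perp$ and $d=q-r$. Theorems~\ref{the:main} and
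\ref{the:convex} now give the following result.

\begin{corollary}\label{cor:pred}
For every $m>0$, the LSE is minimax for the risk \eqref{eq:pred}. It is admissible
if and only if
\[
  q-r\le2 ,
\]
and in that case it is the unique minimax estimator. If $r=q$, it is Bayes for a
proper least favourable prior.
\end{corollary}

The same argument applies when the mean is constant on groups. In that case one
counts only the 0--1 vectors that are constant on the groups of some permitted
grouping.

\subsection{The cost of shrinkage under small mean uncertainty}

Corollary~\ref{cor:pred} is discontinuous at $m=0$. To measure the discontinuity
we ask, in the manner of Hodges and Lehmann \cite{HL52} and Bickel
\cite{Bickel83}, how much maximal risk must be paid for a gain $\tau$ at one
point. Define
\[
  \cE_\tau(m)=\inf\Big\{\sup_\beta\uR(\beta,\delta)-R_0:\
  \uR(0,\delta)\le R_0-\tau\Big\}.
\]

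\begin{theorem}\label{the:cost}
Fix the design, with $q\ge3$, and let $d=q-r$. There is $\tau_0>0$ such that for
each $\tau\in(0,\tau_0]$ and all sufficiently small $m>0$:
\begin{enumerate}
\item[(i)] if $d=0$, then $\cE_\tau(m)\asymp m^{q}$;
\item[(ii)] if $d=1$, then $\cE_\tau(m)\asymp m^{2q-2}$;
\item[(iii)] if $d=2$, then $\log\{1/\cE_\tau(m)\}\asymp m^{2-q}$;
\item[(iv)] if $d\ge3$, then $\cE_\tau(m)=0$.
\end{enumerate}
Here $\asymp$ means that the ratio of the two sides lies between positive
constants depending only on $X$ and $\tau$.
\end{theorem}

The proof, in Appendix~\ref{proof-cost}, constructs estimators that attain these
orders. The three admissible cases are thus of quite different strength, and
shrinkage is cheap in all of them when $m$ is small. Section~\ref{sec:groups}
shows that the James--Stein estimator can lose substantially once $m$ is
comparable to a standard error.

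\section{Applications}\label{sec:app}

Throughout this section $\cC=[-m,m]^T$ with $m>0$.

\subsection{Analysis of variance and covariance}

In an analysis of variance model, $\col X$ is spanned by $\one$ and by indicators
of factor levels and their interactions. Hence $r=q$, whatever the cell sizes.
The LSE is the unique minimax estimator for any number of factors and levels,
whereas for $m=0$ it is inadmissible as soon as $q\ge3$.

The conclusion holds for every radial loss $\phi$ allowed in
Theorem~\ref{the:convex}. Indeed, $\Phi$ is then radial and strictly convex (see
Appendix~\ref{proof-convex}). Its maximizers over $A\cC$ are therefore the points
of $AV$, and at these points $\nabla\Phi(b)$ is a fixed positive multiple of $b$.

Now add $k$ covariates whose values are drawn from a density on $\R^{T\times k}$
and then held fixed, and suppose that $T>q$. A given vector outside the span of
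the indicators almost surely lies outside $\col X$. Since there are finitely many
0--1 vectors, $d=k$ almost surely. Thus in the analysis of covariance, the LSE is
admissible for \eqref{eq:pred} exactly when there are at most two continuous
covariates. For $k\ge3$, the proof of Theorem~\ref{the:cost}(iv) gives a
dominating estimator that shrinks only the part of the fit orthogonal to the
indicators.

\subsection{Regression on a trend}

Consider a polynomial of degree $k$ observed at $T\ge2k+1$ distinct times. If a
polynomial $f$ of degree at most $k$ takes only the values $0$ and $1$ at these
times, then $f(f-1)$ vanishes identically and $f$ is constant. Hence $r=1$ and
$d=k$. The least squares fit of a quadratic trend is admissible although it has
three parameters, and the fit of a cubic trend is not.

For a single linear function of $\beta$, write $A=(a_1,\dots,a_T)$ with all
$a_i\ne0$. Then $V$ consists of the two vectors $\pm m(\sign a_i)_i$. The problem
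is balanced exactly when $(\sign a_i)_i\in\col X$, and since $d\le1$, this
condition is equivalent to both minimaxity and admissibility of the LSE. It fails
for regression through the origin on $x_i=1+0.01i$ with $T\ge2$, a covariate used
in the experiments of \cite{YY}. This agrees with the finding in \cite{SY78} that
the minimax linear estimator usually differs from the LSE.

\subsection{Group means and the quantile loss}\label{sec:groups}

Take $K$ groups of $n_0$ observations, with group parameters
$\beta_1,\dots,\beta_K$ and sample means $\bar y_1,\dots,\bar y_K$. Use the loss
$\sum_j\phi_0(\delta_j-\beta_j)$, where $\phi_0$ is a one-dimensional loss allowed
in Theorem~\ref{the:convex}, for example the quantile loss. The function
$\Phi_0(b)=E\phi_0(b+\varepsilon_1^*/\sqrt{n_0})$ is strictly convex and tends to
infinity in both directions. There is therefore a unique $c_0$ such that
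\[
  \Phi_0(c_0-m)=\Phi_0(c_0+m),
\]
and $\Phi_0'(c_0-m)<0<\Phi_0'(c_0+m)$. Apply Theorem~\ref{the:convex} to
$\phi(z)=\sum_j\phi_0(z_j+c_0)$ and to the $2^K$ means that equal $m$ or $-m$ on
each group. The gradients are the vertices of a box with $0$ in its interior.
Hence $(\bar y_j+c_0)_{j\le K}$ is the unique minimax estimator for every $K$.

Under the risk \eqref{eq:pred} we can also measure the loss from classical
shrinkage. Let $Z_j=\sqrt{n_0}\,\bar y_j$ and $m\sqrt{n_0}=\sqrt2$, so that
$R_0=3K$. Take $\sqrt{n_0}\,\beta_j=2\sqrt2$, $\eta=-m\one$ and $\theta\equiv1$.
Then $|Z|^2/K\to3$ as $K\to\infty$, and the loss of the James--Stein estimator
$\{1-(K-2)/|Z|^2\}Z$, divided by $K$, converges in probability to
\[
  \Big(\tfrac23\sqrt2-2\sqrt2\Big)^2+\tfrac49=4 .
\]
By Fatou's lemma, its maximal upper risk is asymptotically at least $4/3$ times
that of the LSE.

\section{Conclusion}\label{sec:con}

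The two kinds of uncertainty in model \eqref{eq:line} act differently on Stein's
phenomenon. Variance uncertainty does not change the critical dimension. Mean
uncertainty removes the directions in which worst-case biases can point both ways
without leaving a trace in the residuals. A minimax LSE can be improved exactly
when at least three directions remain.

For losses other than the square loss we have proved only a sufficient condition
for admissibility, and in unbalanced problems we have not identified a minimax
estimator. We have also kept the means deterministic under each law, as in
\cite{YY}. Means that react to past errors would require a different analysis.

\appendix

\section{Preliminaries on G-normal errors}\label{sec:prelim}

When $\Theta$ contains all progressively measurable processes with values in
$[\underline\sigma,1]$, the supremum over $\Theta$ represents the sublinear
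expectation of $T$ independent G-normal variables \cite{DHP11,Peng19}. We use only
the following standard properties, which hold for each $\theta$.

By It\^o's isometry and the inequality $(1-\theta)^2\le1-\theta^2$ on $[0,1]$,
\begin{equation}\label{eq:mom}
  E\varepsilon_i=0,\qquad E\varepsilon_i\varepsilon_j=0\quad(i\ne j),\qquad
  E(\varepsilon_i-\varepsilon_i^*)^2\le1-E\varepsilon_i^2 .
\end{equation}
The exponential supermartingale gives $Ee^{v^\top\varepsilon}\le e^{|v|^2/2}$ for
$v\in\R^T$, and therefore
\begin{equation}\label{eq:exp}
  \sup_{\theta}Ee^{c|\varepsilon|}<\infty\qquad\text{for every }c>0 .
\end{equation}
Finally, for every nonnegative convex function $f$ on $\R^T$,
\begin{equation}\label{eq:cx}
  Ef(\varepsilon)\le Ef(\varepsilon^*).
\end{equation}
To see this, take a Brownian motion $B'$ independent of the whole filtration. By
L\'evy's characterization, the vector with coordinates
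$\varepsilon_i+\int_{i-1}^i(1-\theta_s^2)^{1/2}dB'_s$ is standard normal. Its
conditional mean given $(B,\theta)$ is $\varepsilon$, so Jensen's inequality
applies. Inequality \eqref{eq:cx} is the multivariate form of the reduction to the
upper variance in \cite{YY}.

\section{Proofs}\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that may change from line to
line. We use $AX=L$, $AM=0$ and $MX=0$, and write $\ang z=(1+|z|^2)^{1/2}$.

\subsection{Proof of Lemma \ref{lem:perturb}}\label{proof-perturb}

Fix $\eta\in\cC$ and $\theta\in\Theta$. Let $a_i$ be the columns of $A$, let
$\bar b=\max_{\cC}|A\eta|$, and write
\[
  \Lambda=R_0-E|A(\eta+\varepsilon)|^2
  =\big(\bar b^2-|A\eta|^2\big)+\sum_i|a_i|^2(1-E\varepsilon_i^2).
\]
Both terms are nonnegative. Let $\eta^*$ be a point of $V$ nearest to $\eta$. We
first prove that
\begin{equation}\label{eq:close}
  |\eta-\eta^*|^2+E|\varepsilon-\varepsilon^*|^2\le C\Lambda .
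\end{equation}
For the errors, this follows from \eqref{eq:mom} and $\min_i|a_i|>0$. For the
mean, write $\eta=\sum_kw_kv_k$ as a convex combination of the vertices of one of
the polytopes that form $\cC$. Then
\[
  \bar b^2-|A\eta|^2=\sum_kw_k\big(\bar b^2-|Av_k|^2\big)
  +\sum_{k<l}w_kw_l|Av_k-Av_l|^2 .
\]
If two distinct vertices of this polytope lie in $V$, their images under $A$
differ, since otherwise the segment between them would lie in the finite set $V$.
Let $w$ be the total weight of the vertices in $V$, and $w_*$ the largest such
weight, both being zero if there is no such vertex. As there are finitely many
vertices,
\[
  \bar b^2-|A\eta|^2\ge c\{(1-w)+w(w-w_*)\}\ge\frac c2(1-w_*).
\]
Also $|\eta-\eta^*|\le(1-w_*)\operatorname{diam}\cC$. Hence
$|\eta-\eta^*|^2\le C(\bar b^2-|A\eta|^2)$, which proves \eqref{eq:close}. Both
sides of the last inequality scale by $\lambda^2$ when $\cC$ is replaced by
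$\lambda\cC$, so its constant does not depend on $\lambda$.

Now put $H(v)=(Av)^\top g(X\beta+v)$ for $v\in\R^T$. Since
$\omega(L\beta+Av)\le e^{C|v|}\omega(L\beta)$,
\[
  |g(X\beta+v)|+|\nabla H(v)|\le Ce^{C|v|}\omega(L\beta)^{1/2}.
\]
The mean value theorem, the Cauchy--Schwarz inequality, \eqref{eq:exp} and
\eqref{eq:close} give
\[
  \big|EH(\eta+\varepsilon)-J(\beta,\eta^*)\big|\le C\{\Lambda\,\omega(L\beta)\}^{1/2},
  \qquad E|g(Y)|^2\le C\omega(L\beta).
\]
Apart from \eqref{eq:close}, these bounds use only an upper bound on
$\max_\cC|\eta|$, so they are uniform in $\lambda\le1$. Consequently
\begin{align*}
  E|\delta_t(Y)-L\beta|^2
  &=R_0-\Lambda+2tEH(\eta+\varepsilon)+t^2E|g(Y)|^2\\
  &\le R_0+2tJ(\beta,\eta^*)-\Lambda+2tC\{\Lambda\,\omega(L\beta)\}^{1/2}
  +Ct^2\omega(L\beta).
\end{align*}
The third and fourth terms add up to at most $C^2t^2\omega(L\beta)$. Taking the
supremum over $(\eta,\theta)$ proves the lemma. \qed

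\subsection{Proof of Lemma \ref{lem:rigid}}\label{proof-rigid}

We derive a differential inequality for the bias, as in \cite{HL51,Stein56}, and
integrate it against a weight, as in \cite{Blyth51,Brown71}. Mean uncertainty adds
to the inequality a term of first order in the bias, and this term permits an
exponentially decaying weight.

Let $\eta\in V$ satisfy $M\eta=\rho$, and put $b=A\eta$. For every $\xi$, the
vector $\rho-\eta+A^\top\Sigma^{-1}\xi$ lies in $\col X$. There is thus a unique
$\beta$ such that
\begin{equation}\label{eq:beta}
  X\beta+\eta=\rho+A^\top\Sigma^{-1}\xi,\qquad\text{and then}\quad L\beta=\xi-b .
\end{equation}
For this pair $(\beta,\eta)$ and $\theta\equiv1$, the law of $Y$ is $Q_\xi$, and
$Z=AY\sim\cN(\xi,\Sigma)$. Write $E_\xi$ for expectation under $Q_\xi$, and put
$g(y)=\delta(y)-Ay$ and $\gamma(\xi)=E_\xi g(Y)$. Since the risk is finite, $G$ is
finite everywhere. The laws $Q_\xi$ form an exponential family with score
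$\Sigma^{-1}(Z-\xi)$. Hence $G$ and $\gamma$ are smooth, and differentiation under
the integral gives $E_\xi[g(Y)^\top(Z-\xi)]=\dv(\Sigma\gamma)(\xi)$.

Since $\delta(Y)-L\beta=g(Y)+(Z-\xi)+b$ and $|b|^2+\tr\Sigma=R_0$, the risk bound
implies
\[
  G+2b^\top\gamma+2\dv(\Sigma\gamma)\le\Delta\qquad\text{on }\R^p .
\]
The functions $G$ and $\gamma$ are the same for all $b\in\cB_\rho$. The inequality
therefore holds for all $b\in\conv\cB_\rho$, and \eqref{eq:ball} yields
\begin{equation}\label{eq:di}
  G+2\kappa|\Pi_W\gamma|+2\dv(\Sigma\gamma)\le\Delta,
\end{equation}
where $\Pi_W$ is the orthogonal projection on $W$.

Regard $\nu(\xi')$ as a function on $\R^p$, equal to $1$ if $W=\{0\}$. Almost
everywhere, $\Sigma\nabla\nu\in W$ and $|\Sigma\nabla\nu|\le\kappa\nu$, so that
$\gamma^\top\Sigma\nabla\nu\le\kappa\nu|\Pi_W\gamma|$. Let $f$ be a compactly
supported Lipschitz function on $\R^p$. Multiply \eqref{eq:di} by $\nu f^2$ and
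integrate by parts. The term containing $\nabla\nu$ is absorbed by the second term
of \eqref{eq:di}, and we obtain
\[
  \int G\nu f^2\le\Delta\int\nu f^2+4\int\nu f\,\gamma^\top\Sigma\nabla f .
\]
Since $|\gamma|^2\le G$, we have
$4f\gamma^\top\Sigma\nabla f\le\frac12Gf^2+8\|\Sigma\|^2|\nabla f|^2$. Hence
\[
  \int G\nu f^2\le2\Delta\int\nu f^2+16\|\Sigma\|^2\int\nu|\nabla f|^2 .
\]
Take $f(\xi)=F(u)(1-|\xi'|/n)_+$ and let $n\to\infty$. Monotone convergence on the
left and dominated convergence on the right give \eqref{eq:rigid}. \qed

\subsection{Proof of Theorem \ref{the:main}}\label{proof-main}

\noindent\textbf{Step 1. Minimaxity in the balanced case.}
We claim that \eqref{eq:ball} holds for some $\rho$ and some $W$ of codimension
$d$. If $d=p$, take $W=\{0\}$ and use the definition of balance. If $d<p$, take
$\rho$ with $\dim\Gamma_\rho=d$ and put $W=\Gamma_\rho^\perp$. By Farkas' lemma,
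every vector of $W$ is a nonnegative combination of elements of $\cB_\rho$. Adding
such representations of $v$ and $-v$, for some $v\ne0$ in $W$, shows that
$0\in\conv\cB_\rho$. It follows that a small positive multiple of each vector of
$W$ lies in $\conv\cB_\rho$. Applying this to a basis of $W$ and its negatives
proves the claim.

Use \eqref{eq:rigid} with $F(u/n)$ in place of a fixed $F\ne0$, divide by $n^d$,
and let $n\to\infty$. The left side is nonnegative, so $\Delta\ge0$. Thus the LSE
is minimax.

\medskip\noindent\textbf{Step 2. Proof of (ii).}
Suppose that $\sup_\beta\uR(\beta,\delta)\le R_0$. For $n\ge2$ define
\[
  F_n(u)=\min\{1,(2-|u|/n)_+\}\quad(d=1),\qquad
  F_n(u)=\min\{1,(2-\log|u|/\log n)_+\}\quad(d=2).
\]
Both functions equal $1$ for $|u|\le n$, and
\begin{equation}\label{eq:cut}
  \begin{aligned}
  &\textstyle\int F_n^2\le4n, &&\textstyle\int|\nabla F_n|^2=2/n &&(d=1),\\
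  &\textstyle\int F_n^2\le\pi n^4,\quad &&\textstyle\int|\nabla F_n|^2=2\pi/\log n\quad &&(d=2).
  \end{aligned}
\end{equation}
Letting $n\to\infty$ in \eqref{eq:rigid} with $\Delta=0$ gives $\int G\nu=0$. For
$d=0$ this is immediate. So $G(\xi)=0$ for some $\xi$, and $\delta(y)=Ay$ for
almost every $y$. Under $\theta\equiv1$ the estimator $\delta$ then has the same
risk as the LSE, so $\uR(\beta,\delta)\ge R_0$ for every $\beta$. This proves
uniqueness and admissibility.

\medskip\noindent\textbf{Step 3. Separation of the residuals, and proof of (i).}
The laws of $\rho+M\varepsilon^*$, $\rho\in MV$, are linearly independent
measures, because their characteristic functions are distinct characters
multiplied by a common positive function. Hence there are
$h_\rho\in C_c^\infty(\R^T)$ such that
\[
  Eh_\rho(\rho'+M\varepsilon^*)=I(\rho=\rho'),\qquad\rho,\rho'\in MV .
\]
Given bounded $C^1$ maps $s_\rho:\R^p\to\R^p$ with bounded derivatives, put
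\[
  g(y)=\sum_{\rho\in MV}h_\rho(My)\,s_\rho(Ay).
\]
The vectors $A\varepsilon^*$ and $M\varepsilon^*$ are independent. For
$\eta\in V$, with $\rho=M\eta$ and $b=A\eta$, Gaussian integration by parts
therefore gives
\begin{equation}\label{eq:J}
  J(\beta,\eta)=E\big[b^\top s_\rho(Z)+\dv(\Sigma s_\rho)(Z)\big],
  \qquad Z\sim\cN(L\beta+b,\Sigma).
\end{equation}

If the problem is not balanced, strict separation gives vectors $v_\rho$ with
$b^\top v_\rho\le-1$ for all $b\in\cB_\rho$. Take $s_\rho\equiv v_\rho$ and
$\omega\equiv1$. Lemma~\ref{lem:perturb} yields
$\sup_\beta\uR(\beta,\delta_t)\le R_0-2t+Ct^2$, which is less than $R_0$ for small
$t$. This proves (i).

\medskip\noindent\textbf{Step 4. Shrinkage within a cone, and proof of (iii).}
Let $\omega(z)=\ang z^{-2}$, and note that $|\nabla\omega|\le\omega$. We show that
for every closed convex cone $\Gamma\subset\R^p$ of dimension at least three there
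is a $C^1$ map $s:\R^p\to\Gamma$ with
\begin{equation}\label{eq:field}
  \dv s=-\omega,\qquad |s|^2+\|Ds\|^2\le C\omega .
\end{equation}
The formula we use is of the kind introduced by Bogovski\u\i\ \cite{Bog79} for the
divergence equation. Let $U$ be the span of three linearly independent vectors of
$\Gamma$. The set $S$ of unit vectors in $\Gamma\cap U$ has positive area $|S|$ on
the unit sphere of $U$. Put
\[
  s(z)=\frac1{|S|}\int_S\int_0^\infty v\,\omega(z+tv)\,dt\,dv .
\]
The integrand and its derivative in $z$ are $O(\ang t^{-2})$, locally uniformly in
$z$. Thus $s$ is $C^1$, and its values lie in $\Gamma$. Moreover,
\[
  \dv s(z)=\frac1{|S|}\int_S\int_0^\infty\frac{d}{dt}\omega(z+tv)\,dt\,dv=-\omega(z).
\]
By polar coordinates, both $|s(z)|$ and $\|Ds(z)\|$ are bounded by
\[
  \frac1{|S|}\int_U|y|^{-2}\omega(z+y)\,dy .
\]
This is bounded in $z$, since $\omega$ integrates to at most $\pi$ on any line.
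For $|z|\ge1$, split the integral at $|y|=|z|/2$ and $|y|=2|z|$. On the inner,
middle and outer regions the integrand is at most
\[
  4|z|^{-2}|y|^{-2},\qquad 4|z|^{-2}|y+\Pi_Uz|^{-2},\qquad 4|y|^{-4},
\]
respectively. As $\dim U=3$, each region contributes at most $C/|z|$. This proves
\eqref{eq:field}.

If $d\ge3$, apply the construction to each cone $\Sigma\Gamma_\rho$, and let
$s_\rho$ be $\Sigma^{-1}$ times the resulting map. Then $b^\top s_\rho\le0$ for
$b\in\cB_\rho$, and $\dv(\Sigma s_\rho)=-\omega$. Since $\log\omega$ is Lipschitz,
\eqref{eq:J} gives $J(\beta,\eta)\le-E\omega(Z)\le-c\,\omega(L\beta)$ for all
$\eta\in V$. By Lemma~\ref{lem:perturb},
\[
  \uR(\beta,\delta_t)\le R_0-(2ct-Ct^2)\,\omega(L\beta).
\]
A small $t>0$, together with Step 1, proves (iii). \qed

\subsection{Proof of Theorem \ref{the:convex}}\label{proof-convex}

We first note a strict convexity property. If a random vector $\zeta$ has an
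everywhere positive density and moments of all orders, then
$v\mapsto E\phi(v+\zeta)$ is strictly convex. Otherwise there would be $v\ne0$
such that $\phi$ is affine on $[z,z+v]$ for almost every $z$, and by continuity
for every $z$. Then $\phi$ would be affine on a whole line, which is impossible
since $\phi$ tends to infinity.

Put $b_k=A\eta^k$ and $\rho=M\eta^k$, and let $n_\Sigma$ be the density of
$\cN(0,\Sigma)$. The gradient of $\phi$ exists almost everywhere and, by
convexity, has at most polynomial growth. Define the vector-valued kernels
\[
  \Psi_k(z)=\nabla\phi(z+b_k)\,n_\Sigma(z),\qquad\text{so that}\quad
  \int\Psi_k=\nabla\Phi(b_k).
\]
We shall construct bounded integrable functions $\nu_k\ge0$, at least one of them
everywhere positive, such that
\begin{equation}\label{eq:conv}
  \sum_{k=1}^N\Psi_k*\nu_k\equiv0 .
\end{equation}

Let $e_1,\dots,e_p$ be the standard basis and $e_0=-(e_1+\dots+e_p)$. By
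hypothesis there are $\kappa>0$ and convex combinations
$\widetilde\Psi_j=\sum_kw_{jk}\Psi_k$ with $\int\widetilde\Psi_j=\kappa e_j$ for
$0\le j\le p$. The integrable functions with all exponential moments form a
commutative algebra under convolution. In this algebra, let $D_0$ be the
determinant of the matrix with columns
$\widetilde\Psi_1,\dots,\widetilde\Psi_p$, and let $D_j$ be the determinant
obtained when the $j$th column is replaced by $-\widetilde\Psi_0$. Cramer's
identity gives
\[
  \sum_{j=0}^p\widetilde\Psi_j*D_j=0 .
\]
Integration turns convolutions into products, so $\int D_j=\kappa^p$ for every
$j$. The functions $D_j$ may change sign, but a further convolution makes them
positive. For $a>0$ let $\tilde\nu_j=D_j*e^{-a|\cdot|}$. Then for all $\xi$,
\[
  \big|e^{a|\xi|}\tilde\nu_j(\xi)-\kappa^p\big|
  \le\int|D_j(z)|\big(e^{a|z|}-1\big)\,dz ,
\]
and the right side is less than $\kappa^p/2$ when $a$ is small. For such $a$, each
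$\tilde\nu_j$ is positive, bounded and integrable. The functions
$\nu_k=\sum_jw_{jk}\tilde\nu_j$ satisfy \eqref{eq:conv}. We normalize them so that
$\sum_k\int\nu_k=1$.

Draw $(k,\xi)$ with density $\nu_k(\xi)$, set $\eta=\eta^k$, and define $\beta$ by
\eqref{eq:beta}. Under $\theta\equiv1$ the law of $Y$ is $Q_\xi$, whose density is
$n_\Sigma(Ay-\xi)$ times a function of $y$ alone. With $z=Ay$, the posterior
expected loss of the action $z+v$ is therefore proportional to
\[
  \sum_k\int\phi(z+v-\xi+b_k)\,n_\Sigma(z-\xi)\,\nu_k(\xi)\,d\xi .
\]
This function of $v$ is strictly convex by the first paragraph, and its gradient
at $v=0$ vanishes by \eqref{eq:conv}. Hence $AY$ is the Bayes estimator. It is
unique up to Lebesgue null sets, since the marginal density of $Y$ is positive.

The Bayes risk of $AY$ is $\max_\cC\Phi(A\eta)$, which is also its upper risk. Any
estimator whose upper risk never exceeds this value is therefore Bayes, and so
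equals $AY$ almost everywhere. Taking $\theta\equiv1$ shows that its upper risk
equals this value at every $\beta$. All the assertions follow. \qed

\subsection{Proof of Theorem \ref{the:cost}}\label{proof-cost}

Here $\Sigma=I$, $MV=\{0\}$, and $W=\operatorname{span}(AV)$ has dimension $r$.
The set $AV$ is $m$ times a fixed symmetric set, so \eqref{eq:ball} holds with
$\kappa=cm$. Its elements have length $\alpha=m\sqrt T$, and we assume
$\alpha\le1/2$. No constant below depends on $m$.

\medskip\noindent\textbf{Step 1. Lower bounds.}
Suppose that $\uR(0,\delta)\le R_0-\tau$ and
$\sup_\beta\uR(\beta,\delta)\le R_0+\Delta$, and put $g(y)=\delta(y)-Ay$. Take
$\beta=0$, $\eta\in V$ and $\theta\equiv1$. Then $Y\sim Q_b$ with $b=A\eta$, and
$E_b|AY|^2=R_0$. Hence
\[
  \tau\le-2E_b\big[g(Y)^\top AY\big]\le2\{R_0G(b)\}^{1/2},
\]
so that $G(b)\ge c\tau^2$. For $|v|\le1$,
\[
  \frac{dQ_{b+v}+dQ_{b-v}}{2\,dQ_b}(y)
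  =e^{-|v|^2/2}\cosh\{v^\top(Ay-b)\}\ge e^{-1/2}.
\]
The integral of $G$ over the unit ball centred at $b$ is therefore at least
$c\tau^2$. On this ball $\nu(\xi')\ge cm^r$, and $|u|\le1$ because $b\in W$. With
the functions $F_n$ of \eqref{eq:cut}, Lemma~\ref{lem:rigid} gives
\[
  c\tau^2m^r\le2\Delta\int F_n^2+16\int|\nabla F_n|^2 .
\]
From now on in this step, constants may depend on $\tau$. For $d=0$ the right side
is $2\Delta$, so $\Delta\ge cm^q$. For $d=1$, take $n=Cm^{-r}$ with $C$ large to
get $\Delta\ge cm^{2r}=cm^{2q-2}$. For $d=2$, take $\log n=Cm^{-r}$ to get
$\Delta\ge cm^r\exp(-4Cm^{-r})$, where $r=q-2\ge1$. For $d\ge3$, minimaxity of the
LSE gives $\Delta\ge0$.

\medskip\noindent\textbf{Step 2. Reduction of the upper bounds.}
Let $\Delta_m$ equal $\alpha^q$, $\alpha^{2q-2}$, $\exp(-\alpha^{2-q})$ and $0$ in
cases (i)--(iv) respectively. We shall find a $C^1$ map $s:\R^q\to\R^q$ and a
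bounded positive function $\omega_0$, with $\omega_0(0)\ge1$ and $\log\omega_0$
Lipschitz uniformly in $m$, such that
\begin{equation}\label{eq:need}
  \dv s+\alpha|\Pi_Ws|\le-\omega_0+C\Delta_m,\qquad
  |s|^2+\|Ds\|^2\le C(\omega_0+\Delta_m).
\end{equation}
Given these, take $g(y)=s(Ay)$. As in \eqref{eq:J},
$J(\beta,\eta)\le-c\,\omega_0(L\beta)+C\Delta_m$ for $\eta\in V$.
Lemma~\ref{lem:perturb}, with $\omega=\omega_0+\Delta_m$ and a small $t$
independent of $m$, then gives
\[
  \uR(\beta,\delta_t)\le R_0-c_1\omega_0(L\beta)+C\Delta_m
\]
for some $c_1>0$. For small $m$ this estimator gains at least $\tau_0=c_1/2$ at
$\beta=0$, and its upper risk never exceeds $R_0+C\Delta_m$, as required.

\medskip\noindent\textbf{Step 3. Construction of $s$.}
Write $u=z-\Pi_Wz$. If $d\ge3$, take $s(z)=-u\ang u^{-2}$ and
$\omega_0=\ang u^{-2}$. Then $\Pi_Ws=0$ and $\dv s\le-(d-2)\omega_0$, and
\eqref{eq:need} holds.

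Let $d\le2$. Fix a nonnegative $C^1$ function $\chi$ on $[0,\infty)$ that equals
the exponential function on $[0,1]$ and vanishes on $[2,\infty)$. Put
\[
  s_1(z)=-\chi(\alpha|z|)\frac{z}{(1+|z|)^q},\qquad
  \omega_1(z)=(1+|z|)^{-q-1}.
\]
The map $s_1$ is $C^1$, and
$|s_1|^2+\|Ds_1\|^2\le C(1+|z|)^{2-2q}\le C\omega_1$ because $q\ge3$. Direct
differentiation gives
\[
  \dv s_1+\alpha|s_1|=-q\chi(\alpha|z|)\,\omega_1
  +\frac{\alpha|z|}{(1+|z|)^q}(\chi-\chi')(\alpha|z|).
\]
For $\alpha|z|\le1$ the right side is at most $-\omega_1$. For $\alpha|z|>1$ it is
at most $C\alpha^qI(\alpha|z|\le2)$, while
$\omega_1\le\alpha^{q+1}(\alpha|z|)^{-4}$. Writing $x=\alpha u$, we conclude that
\begin{equation}\label{eq:s1}
  \dv s_1+\alpha|s_1|\le-\omega_1+C_1\alpha^q\ang{\alpha z}^{-4}
  \le-\omega_1+C_1\alpha^q\ang x^{-4}
\end{equation}
for some $C_1\ge1$. If $d=0$, this proves \eqref{eq:need} with $s=s_1$ and
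$\omega_0=\omega_1$. In the two remaining cases we take $s=s_1+s_2$, where $s_2$
has values in $W^\perp$ and cancels the last term of \eqref{eq:s1}. Note that then
$|\Pi_Ws|\le|s_1|$.

If $d=1$, let $s_2(z)=-C_1\alpha^{q-1}x\ang x^{-1}$. Then
$\dv s_2=-C_1\alpha^q\ang x^{-3}$ and $|s_2|^2+\|Ds_2\|^2\le C\alpha^{2q-2}$. Thus
\eqref{eq:need} holds with $\omega_0=\omega_1$.

If $d=2$, put $\lambda=\alpha^{q-2}\le1/2$ and
\[
  s_2(z)=-C_1\alpha^{q-1}x\ang x^{\lambda-2},\qquad
  \omega_2(z)=\alpha^{2q-2}\ang x^{-2}.
\]
Then
\[
  \dv s_2=-C_1\alpha^q\big\{(2-\lambda)\ang x^{\lambda-4}+\lambda\ang x^{\lambda-2}\big\}
  \le-C_1\alpha^q\ang x^{-4}-\omega_2 .
\]
Moreover $|s_2|^2+\|Ds_2\|^2\le C\alpha^{2q-2}\ang x^{2\lambda-2}$. This is at most
$C\omega_2$ when $\ang x\le e^{1/\lambda}$, and at most
$C\ang x^{-1}\le Ce^{-1/\lambda}=C\Delta_m$ otherwise. Thus \eqref{eq:need} holds
with $\omega_0=\omega_1+\omega_2$.

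In every case $\log\omega_0$ is $(q+1)$-Lipschitz and $\omega_0(0)\ge1$, so Step 2
applies. \qed

\end{document}
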